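# Half-Angles and a Projection: A Short Proof of Pointwise Collision Timing for Turn-to-Bearing Maneuvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the exact pointwise collision timing theorem of Kouskoulas et al. Two point vehicles move independently in the plane. Each makes one circular turn of less than a full revolution, in a known direction, and then continues straight. Its radius, turn angle and time-varying speed lie in known compact positive intervals. The theorem gives the shortest and longest paths to any reachable point, and the times at which a collision there is possible. In our proof, a half-angle substitution parameterizes all paths to the point, and one identity with nonnegative terms orders their lengths. The argument uses no derivatives or branch cuts, and pure circular arcs need no limiting argument.

## 1 Introduction

Two aircraft whose ground tracks cross can collide only if they reach a crossing together. When their turns and speeds are uncertain, a safety analysis must find all the times at which each could occupy a given point.

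Kouskoulas, Machado, Genin, Schmidt, Papusha and Brulé [1], extending [2], solve this problem for *turn-to-bearing* motion: one circular turn of less than a full revolution, followed by a tangent ray, with interval bounds on radius, turn angle and speed. Their central result is an exact pointwise timing computation, stated across Theorems 4–10 of [1]. It orders the paths to a point, identifies the shortest and longest admissible ones, and converts their lengths into a collision criterion and a collision time interval.

This paper proves all of those statements under their original hypotheses. The simplification has two parts.

1. In the variable $c=\cot(\theta/2)$, the turn angle $\theta$ needed to reach a point is visibly monotone in the radius.
2. Projecting two paths onto the final heading of the tighter one expresses their length difference as a sum of three nonnegative terms.

The extreme paths are then found by intersecting two intervals. We assume no result from [1] or [2]. Our proof has not been machine-checked, and we do not treat the polygonal covering and optimization procedures that [1] builds on the theorem.

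Section 2 reviews earlier work. Section 3 describes the paths to a point, and Section 4 proves the timing theorem. Section 5 records the wavefront bounds of [1] in the same notation. Sections 6 and 7 give future work and conclusions.

## 2 Literature Review

The model and the timing theorem come from [1,2], as does the plan of ordering paths by angle, radius and length. The quantities $R$, $r_m$, $\theta_m$ and the expression for the straight segment's length are also taken from there.

The only earlier proof we know is the Coq development accompanying those papers. It has about 40,000 lines, but these include general infrastructure, so we compare with the argument as described in Sections 3.3–3.4 of [1]. That argument studies the line-of-sight angle from the turning circle to the target, in three versions with different branch cuts. It differentiates this angle, locates its extrema, and excludes one of two tangents. The resulting formula for the turn angle has three cases and a three-case phase correction. Its derivative is unbounded where the straight segment vanishes, which the authors report complicated the comparison with circular arcs. Theorems 1 and 3 below replace these steps.

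Arc-and-line paths go back to the study of shortest curves of bounded curvature by Dubins [3]. Boissonnat and Bui [4] treat a free final heading. Ding, Xin and Chen [5] and Chen, Wang and Lu [6] determine which lengths such curves can attain, and [6] also reviews the lengthening of paths by enlarging their turn radius. These works concern a larger class of paths than ours. Xiao et al. [7] prove by differentiation a different monotonicity property, in which the radius is fixed and the target's bearing varies.

Both of our tools are classical. Half-angle substitution is used for arc-and-line paths in [1] and [8]. Projection onto a well-chosen tangent is the device in the usual proof of Schur's comparison theorem [9]. Our contribution is their use in Eqs. (5) and (6), and the short proof that results.

## 3 Foundations for Turn-to-Bearing Maneuvers

### 3.1 Kinematics

We describe each vehicle in its own frame, where it starts at the origin, faces along the positive $x$-axis and turns left. A right turn is brought to this form by reflection. The vehicle has bounds

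$$
0<r_\alpha\le r_\beta,\qquad 0<\theta_\alpha\le\theta_\beta<2\pi,\qquad 0<s_\alpha\le s_\beta .
$$

A trajectory is a choice of radius $r\in[r_\alpha,r_\beta]$, turn angle $\theta_c\in[\theta_\alpha,\theta_\beta]$ and continuous speed $s(t)\in[s_\alpha,s_\beta]$. The vehicle turns through $\theta_c$ at radius $r$ and then follows the tangent forever. The *reachable envelope* $E$ consists of the points that some trajectory occupies at a positive time.

Fix $p=(x,y)$; we suppress dependence on $p$ in the notation. An *approach* to $p$ is a triple $(r,\theta,\ell)$ with $r>0$, $0<\theta<2\pi$, $\ell\ge0$ and

$$
x=r\sin\theta+\ell\cos\theta,\qquad y=r(1-\cos\theta)+\ell\sin\theta. \tag{1}
$$

It describes an arc followed by a segment of length $\ell$. Its total length is

$$
L(\theta,r)=r\theta+\ell=r\theta+\lVert p-r(\sin\theta,\,1-\cos\theta)\rVert .
$$

A trajectory can meet $p$ after its turn, with $\theta=\theta_c$, or during it, with $\ell=0$ and $\theta\le\theta_c$. Thus an approach is an initial part of an allowed path exactly when

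$$
r_\alpha\le r\le r_\beta,\qquad \theta\le\theta_\beta,\qquad (\theta\ge\theta_\alpha\ \text{ or }\ \ell=0). \tag{2}
$$

We call such an approach *admissible*. A point lies in $E$ exactly when it has an admissible approach.

Eliminating $\ell$ from (1) gives the radius in terms of the angle:

$$
r=R(\theta):=\frac{x\sin\theta-y\cos\theta}{1-\cos\theta}. \tag{3}
$$

We also write $\theta_m=2\operatorname{atan}_2(y,x)\in(-2\pi,2\pi]$ and, for $y\neq0$, $r_m=(x^2+y^2)/(2y)$.

### 3.2 Paths to a Point

**Theorem 1 (Radius determines and orders the angle).** *Suppose $p$ has an approach. Then it has an approach of radius $r>0$ exactly when $2ry\le x^2+y^2$. That approach is unique, and its segment length and angle are*

$$
\ell(r)=\sqrt{x^2+y^2-2ry},\qquad \Theta(r)=\pi-2\arctan c(r),\qquad
c(r)=\begin{cases}(x+\ell(r))/y,&y\ne0,\\ r/x,&y=0.\end{cases} \tag{4}
$$

*The function $\Theta$ is continuous and strictly increasing. Moreover, $\ell(r)=0$ exactly when $y>0$ and $r=r_m$. This is then the largest possible radius, and $\Theta(r_m)=\theta_m$.*

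*Proof.* The map $\theta\mapsto c=\cot(\theta/2)$ is a decreasing bijection from $(0,2\pi)$ to $\mathbb R$, with inverse $\pi-2\arctan c$. Since $c(1-\cos\theta)=\sin\theta$ and $c\sin\theta=1+\cos\theta$, Eq. (1) gives

$$
cy=x+\ell,\qquad c(x-\ell)=2r-y. \tag{5}
$$

As a linear system in $(x,y)$, this has a unique solution, because $1+c^2\ne0$. So (5) is equivalent to (1).

If $y\neq0$, the first equation determines $c$, and the second becomes $x^2-\ell^2=y(2r-y)$. This gives the existence criterion, uniqueness and (4). The function $\ell(r)$ strictly decreases when $y>0$ and strictly increases when $y<0$. In both cases $c(r)$ strictly decreases.

If $y=0$, then (5) reads $\ell=-x$ and $r=cx$. The assumed approach forces $x<0$. Every $r>0$ then gives exactly one solution, and $c(r)=r/x$ again strictly decreases.

Hence $\Theta$ is strictly increasing, and it is continuous by (4). We have also seen that $p\ne0$, so $\ell(r)=0$ means $y>0$ and $r=r_m$. In that case $\cot(\theta/2)=x/y$, which gives $\theta=\theta_m$. ∎

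## 4 The Timing of Intersecting Turns

### 4.1 Collision Times at a Point

For $p\in E$, let $d_{\min}$ and $d_{\max}$ be the infimum and supremum of the admissible lengths, and put

$$
t_e=d_{\min}/s_\beta,\qquad t_l=d_{\max}/s_\alpha .
$$

Superscripts $o$ and $i$ distinguish the ownship from the intruder. A *collision at $p$* means that both occupy $p$ at the same time. The leading and lagging predicates of [1] are

$$
\begin{aligned}
W_e&:\quad t_e^o\le t_e^i\le t_l^o\ \ \text{ or }\ \ t_e^i\le t_e^o\le t_l^i,\\
W_l&:\quad t_e^o\le t_l^i\le t_l^o\ \ \text{ or }\ \ t_e^i\le t_l^o\le t_l^i .
\end{aligned}
$$

**Theorem 2 (Exact pointwise timing).** *Let two vehicles choose trajectories independently as in Section 3.1, each with its own initial position, heading, turn direction and bounds. Let $p$ be reachable by both.*

1. *Each vehicle's possible arrival times at $p$ form exactly the interval $[t_e,t_l]$.*
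2. *A collision at $p$ at time $t$ is possible exactly when $\max(t_e^o,t_e^i)\le t\le\min(t_l^o,t_l^i)$.*
3. *Each of $W_e$ and $W_l$ holds exactly when a collision at $p$ is possible.*

*Proof.* Theorem 4 below, whose proof is purely geometric, shows that the admissible lengths fill $[d_{\min},d_{\max}]$ and computes both endpoints.

On any path, the distance covered by time $t$ lies in $[s_\alpha t,s_\beta t]$, and constant speeds attain every value in this interval. So $t$ is an arrival time exactly when this interval meets $[d_{\min},d_{\max}]$. That condition is $t_e\le t\le t_l$, proving part 1. Part 2 follows from independence.

Two nonempty compact intervals meet exactly when one contains the left endpoint of the other. The same holds for right endpoints. This proves part 3. ∎

### 4.2 Comparing Path Lengths

**Theorem 3 (Radius, angle and length have the same order).** *Let $(r_1,\theta_1,\ell_1)$ and $(r_2,\theta_2,\ell_2)$ be approaches to the same point, with lengths $L_1$ and $L_2$. Then*

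$$
r_1<r_2\iff\theta_1<\theta_2\iff L_1<L_2 .
$$

*Proof.* The first equivalence is Theorem 1. Suppose $r_1<r_2$, and put $\delta=\theta_2-\theta_1>0$. Computing $x\cos\theta_1+y\sin\theta_1$ from (1) for each approach gives

$$
r_1\sin\theta_1+\ell_1=r_2(\sin\theta_1+\sin\delta)+\ell_2\cos\delta .
$$

Use this to eliminate $\ell_1$ from $L_2-L_1=r_2(\theta_1+\delta)+\ell_2-r_1\theta_1-\ell_1$. The result is

$$
\boxed{\,L_2-L_1=(r_2-r_1)(\theta_1-\sin\theta_1)+r_2(\delta-\sin\delta)+\ell_2(1-\cos\delta).\,} \tag{6}
$$

Since $u>\sin u$ for $u>0$, the first two terms are positive. The third is nonnegative, so $L_1<L_2$. The converse follows by exchanging the indices, since equal radii give the same approach. ∎

The identity applies unchanged to turns exceeding $\pi$ and to the pure arc $\ell_2=0$.

### 4.3 Shortest and Longest Admissible Paths

Let $p\in E$. Some approach has radius in $[r_\alpha,r_\beta]$, so by Theorem 1 exactly one of the following holds.

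- **(S)** $x^2+y^2>2r_\beta y$. Every radius in $[r_\alpha,r_\beta]$ gives an approach, always with $\ell>0$.
- **(T)** $y>0$ and $r_\alpha\le r_m\le r_\beta$. The allowed radii that give an approach form $[r_\alpha,r_m]$, and only $r_m$ has $\ell=0$.

Define

$$
A=\Theta(r_\alpha),\qquad
B=\begin{cases}\Theta(r_\beta)&\text{in case (S)},\\ \theta_m&\text{in case (T)},\end{cases}
\qquad \Lambda(\theta)=L(\theta,R(\theta)).
$$

**Theorem 4 (Range of admissible lengths).** *For $p\in E$, the admissible angles fill $[\theta_-,\theta_+]$, where*

$$
\theta_-=\min\bigl(B,\max(A,\theta_\alpha)\bigr),\qquad \theta_+=\min(B,\theta_\beta).
$$

*The admissible lengths fill the closed interval from $d_{\min}=\Lambda(\theta_-)$ to $d_{\max}=\Lambda(\theta_+)$.*

*Proof.* By Theorem 1, the approaches with radius in $[r_\alpha,r_\beta]$ have angles filling $[A,B]$. Only the one with angle $B$ can have $\ell=0$.

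If $B\ge\theta_\alpha$, the alternative $\ell=0$ in (2) adds nothing, so the admissible angles form $[A,B]\cap[\theta_\alpha,\theta_\beta]$. If $B<\theta_\alpha$, only the angle $B$ can be admissible, and $\theta_-=\theta_+=B$. The admissible set is nonempty, so in both cases it is $[\theta_-,\theta_+]$.

On this interval, $\Lambda$ is continuous by its formula and increasing by Theorem 3. ∎

This completes the proof of Theorem 2. Expanding the minima and maximum gives the piecewise formulas of [1].

**Corollary 5 (Piecewise extreme lengths).** *For $p\in E$,*

$$
d_{\min}=\begin{cases}
L(A,r_\alpha)&\text{if }\theta_\alpha\le A\le\theta_\beta,\\
L(\theta_\alpha,R(\theta_\alpha))&\text{if }A<\theta_\alpha\text{ and }(y\le0\text{ or }\theta_\alpha<\theta_m),\\
L(\theta_m,r_m)&\text{if (T) and }\theta_m\le\max(\theta_\alpha,A),
\end{cases} \tag{7}
$$

$$
d_{\max}=\begin{cases}
L(\Theta(r_\beta),r_\beta)&\text{if (S) and }\Theta(r_\beta)\le\theta_\beta,\\
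L(\theta_\beta,R(\theta_\beta))&\text{if (S) and }\theta_\beta<\Theta(r_\beta),\text{ or (T) and }\theta_\beta<\theta_m,\\
L(\theta_m,r_m)&\text{if (T) and }\theta_m\le\theta_\beta .
\end{cases} \tag{8}
$$

*In each formula, at least one row applies.*

*Proof.* Equation (8) lists the cases of $\theta_+=\min(B,\theta_\beta)$. In (7), the first row gives $\theta_-=A$ and the third gives $\theta_-=B=\theta_m$.

For the rest, take any admissible approach $(r,\theta,\ell)$. It shows that $A\le\theta_\beta$. By (2) and Theorem 1, one of the following holds:

- $\ell>0$, so $\theta_\alpha\le\theta\le B$, and $\theta<\theta_m$ if $y>0$;
- $\ell=0$, so (T) holds, $y>0$ and $B=\theta_m$.

Under the second row's condition, either alternative gives $\theta_\alpha\le B$, so $\theta_-=\theta_\alpha$. If the first two rows both fail, then $y>0$ and $\theta_m\le\theta_\alpha$. This excludes the first alternative, so the third row applies. ∎

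### 4.4 Agreement with the Original Statements

Theorem 2 contains Theorems 4–6 of [1], Theorem 3 contains Theorems 7–8, and Corollary 5 gives Theorems 9–10. There are three differences of presentation.

*The second row of (7).* After restoring one missing conjunction sign, the condition printed in [1] is $A<\theta_\alpha$ together with

$$
\bigl(x^2+y^2>2r_\alpha y\ \land\ y\ge0\ \land\ (r_\alpha\le r_m\lor y=0)\ \land\ \theta_\alpha<\theta_m\bigr)\ \lor\ (y<0\land\theta_m<0).
$$

On $E$ this is equivalent to ours. If $y<0$, then $\theta_m<0$. If $y=0$, then $x<0$ and $\theta_m=2\pi$. If $y>0$, then $A<\theta_\alpha<\theta_m$ forces $r_\alpha<r_m$, which supplies the other clauses.

*The formula for $\Theta$.* The expression in [1] follows from (5). When $2r\ne y$, we have $c\neq0$ and

$$
\theta=2\arctan\frac{x-\ell}{2r-y}+P,
$$

where $P=0$ if $c>0$ and $P=2\pi$ if $c<0$. By (5), $c$ has the sign of $y$ when $x>0$, and the sign of $y-2r$ when $x\le0$. This is their phase correction. When $2r=y$, we have $c=(x+|x|)/y$. Then $\theta=2\arctan(y/(2x))$ for $x>0$, and $\theta=\pi$ for $x\le0$.

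*Right turns.* These have negative radii and angles in [1]. Our reflection replaces $y$ by $-y$ and $(r_\alpha,r_\beta,\theta_\alpha,\theta_\beta)$ by $(-r_\beta,-r_\alpha,-\theta_\beta,-\theta_\alpha)$. It preserves lengths and times.

## 5 Bounds for the Timing Wavefronts

Section 6 of [1] uses three length estimates to obtain circular and linear wavefronts. The timing theorem does not depend on them. We include them for completeness; the arguments for parts 1 and 3 are those of [1].

**Proposition 6 (Wavefront bounds).** *Let $(r,\theta,\ell)$ be an approach to $p$ of length $L$. Put $w(\phi)=r(\sin\phi,1-\cos\phi)$ and $\operatorname{sinc}u=(\sin u)/u$.*

1. *If $\phi\ge\theta$, then $\lVert p\rVert\le L\le r\phi+\lVert p-w(\phi)\rVert$.*
2. *For fixed $\theta$, the length is linear in $p$:*
$$
L=x\Bigl(\theta\cot\frac\theta2-1\Bigr)+y\Bigl(\cot\frac\theta2-\frac{\theta\cos\theta}{1-\cos\theta}\Bigr).
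$$
3. *If $\ell=0$ and $0<\phi_1\le\theta\le\phi_2<2\pi$, then*
$$
\frac{\lVert p\rVert}{\operatorname{sinc}(\phi_1/2)}\le L=\frac{\lVert p\rVert}{\operatorname{sinc}(\theta/2)}\le\frac{\lVert p\rVert}{\operatorname{sinc}(\phi_2/2)} .
$$

*Proof.* A segment is the shortest path between its endpoints. Hence $\lVert p\rVert\le L$ and $\ell=\lVert p-w(\theta)\rVert\le r(\phi-\theta)+\lVert p-w(\phi)\rVert$, proving part 1. For part 2, substitute (3) and $\ell=y\cot(\theta/2)-x$ into $L=r\theta+\ell$. For part 3, use $\lVert p\rVert=2r\sin(\theta/2)$ and the fact that sinc decreases on $(0,\pi)$. ∎

The condition $\phi\ge\theta$ is used in the explanation in [1] but is absent from the displayed statement there. It cannot be dropped: as $\phi\to0$, the upper bound tends to $\lVert p\rVert<L$.

## 6 Future Work

A natural next step is to formalize this proof and measure how much of the existing Coq development it replaces. Sections 3 and 4 need only elementary properties of the square root and trigonometric functions, the inequality $\sin u<u$ for $u>0$, and the intermediate value theorem.

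Section 4.2.2 of [1] also sketches a formula for turns of unknown direction with unbounded radii. That setting lies outside the hypotheses of its Theorems 9–10 and of this paper, and would need a separate analysis of the extreme paths.

## 7 Conclusion

The left-turning approaches to a fixed point form a one-parameter family. Equation (5) shows that their angle increases with their radius, and Eq. (6) shows that their length does too. For a reachable point, the maneuver bounds select a closed interval of this family. Its endpoints give the extreme path lengths, and hence the exact arrival and collision times at that point.
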